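# Lower and upper bounds for gradient-free saddle point problems with non-monotone samples under overparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact function values are needed to solve a stochastic saddle point problem in dimension $d$. The mean operator is $\mu$-quasi-strongly monotone, while a single sample may be non-monotone, by an amount $\nu$ on average. Let $\rho=1+\nu/\mu$, and let $\kappa$ and $\bar\kappa$ be the largest and the average smoothness constant of a sample, divided by $\mu$. When the solution is stationary for every sample, we show that, up to logarithms,
$$\rho\kappa+d\rho\min\{\bar\kappa,\ d\rho\}$$
values suffice. When $\nu\ge C\mu$ and $d$ is at least logarithmic in the parameters, we prove a matching lower bound for all randomized algorithms, even with unlimited reuse of samples. If in addition the dimension is high, our bounds agree up to an absolute constant and allow any variance at the solution.

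## 1 Introduction

Gradient-free methods are commonly obtained by inserting a gradient estimate into a first-order method. Statkevich et al. (2024) did this for overparametrized saddle point problems (SPP), starting from the same-sample stochastic extragradient method (S-SEG) of Gorbunov et al. (2022). In both works a sample $\xi$ has its own Lipschitz constant $L_\xi$ and its own monotonicity constant $\mu_\xi$, which may be negative. Their linear rates require
$$\bar\mu:=\mathbb E(\mu_\xi)_+-4\,\mathbb E(\mu_\xi)_->0 .$$
The rates depend on $\max L_\xi$ under Uniform Sampling and on $\mathbb E L_\xi$ under Importance Sampling.

The condition $\bar\mu>0$ is restrictive here. In an overparametrized model each sample is fitted by many points. This forces $\mu_\xi\le0$ for every $\xi$, and hence $\bar\mu\le 0$. We ask what can be achieved without the condition, and whether Importance Sampling is needed to achieve it.

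The closest lower bounds are due to Dorn et al. (2026). For a single function with condition number $\kappa$, they prove that $\Omega(d\min\{d,\sqrt\kappa\})$ exact values are needed, and $\Omega(d\ln(1/\varepsilon))$ already for $\kappa=2$. The second bound shows that the oracle complexity in Theorem 2 of Statkevich et al. cannot hold as stated, since in this case it reads $\mathcal O(d+\ln(1/\varepsilon))$. We therefore compare our results with S-SEG run on finite differences.

Duchi et al. (2015) established the factor $d$ in the variance term, but that term vanishes under interpolation. Yoon and Loizou (2026) and Novoselov et al. (2026) study stochastic variational inequalities with a first-order oracle. For sums of nonconvex functions, the product of upper and lower curvature appears in an upper bound of Allen-Zhu and Yuan (2016).

### 1.1 Contributions

Let $\varepsilon$ be the target squared distance, $R$ the initial distance, $\Lambda=\ln(R^2/\varepsilon)$, and $\sigma_*^2$ the variance at the solution.

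- **Lower bound.** Suppose $\nu\ge C\mu$ and $d\ge C\ln(\kappa\Lambda)$. Then every algorithm needs $\widetilde\Omega(\rho\kappa+d\rho\min\{\bar\kappa,d\rho\})$ values (Theorem 3). This holds with $\sigma_*=0$ and a mean function of condition number at most 3.
- **Average smoothness without Importance Sampling.** For every $\nu\ge 0$, Algorithm 1 uses $\mathcal O(\rho(\kappa+d\bar\kappa)\Lambda+d\sigma_*^2/(\mu^2\varepsilon))$ values (Theorem 1). It needs neither $\bar\mu>0$ nor the individual constants $L_\xi$.
- **A bound in which dimension and smoothness do not multiply.** For $\sigma_*=0$ and every $\nu\ge0$, Algorithm 2 uses $\widetilde{\mathcal O}(\rho\kappa+d^2\rho^2)$ values (Theorem 2).

**Table 1.** Number of function values for $\sigma_*=0$, with logarithms omitted.

| Result | Type | Restriction | Bound |
|---|---|---|---|
| S-SEG, Uniform Sampling | upper | $\bar\mu>0$ | $d\max L_\xi/\bar\mu$ |
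| S-SEG, Importance Sampling | upper | $\bar\mu>0$, $L_\xi$ known | $d\,\mathbb EL_\xi/\bar\mu$ |
| Descent-ascent (Loizou et al., 2021) on finite differences | upper | none | $d\kappa\bar\kappa$ |
| Dorn et al. (2026) | lower | none | $d\min\{d,\sqrt{\bar\kappa}\}$ |
| Theorems 1 and 2 | upper | none | $\rho\kappa+d\rho\min\{\bar\kappa,d\rho\}$ |
| Theorem 3 | lower | $\nu\ge C\mu$, $d\ge C\ln(\kappa\Lambda)$ | $\rho\kappa+d\rho\min\{\bar\kappa,d\rho\}$ |

### 1.2 Paper Organization

Section 2 describes the model and the two algorithms. Section 3 states the lower bound and compares the sampling schemes. Section 4 lists what remains open. Complete proofs are in the Appendix.

### 1.3 Notations

Norms are Euclidean for vectors and spectral for matrices. $B(x,r)$ is a closed ball, and $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides powers of $\ln(\kappa R^2/\varepsilon)$.

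## 2 Gradient-free algorithms with screening

### 2.1 Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(z):=\mathbb Ef(z,\xi),\qquad z=(x,y),\quad d=d_x+d_y .$$
Put $F_\xi=(\nabla_xf(\cdot,\xi),-\nabla_yf(\cdot,\xi))$ and $F=\mathbb EF_\xi$. The solution satisfies $F(z^*)=0$ and $\|z^*\|\le R$.

**Assumption 1 (Lipschitzness).** $F_\xi$ is $L_\xi$-Lipschitz, with $L_\xi\le L$ and $\mathbb EL_\xi\le\bar L$.

**Assumption 2 (Monotonicity).** For all $z$,
$$\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2,\qquad \langle F_\xi(z)-F_\xi(z^*),z-z^*\rangle\ge-\nu_\xi\|z-z^*\|^2,$$
where $\mu>0$, $\nu_\xi\ge0$ and $\mathbb E\nu_\xi\le\nu$.

**Assumption 3 (Noise at the solution).** $\mathbb E\|F_\xi(z^*)\|^2\le\sigma_*^2$.

We may assume $\nu_\xi\le L_\xi$ and $\max\{\mu,\nu\}\le\bar L\le L$. Throughout, $\varepsilon\le R^2/144$ and
$$\kappa=L/\mu,\qquad\bar\kappa=\bar L/\mu,\qquad\rho=1+\nu/\mu,\qquad\Lambda=\ln(R^2/\varepsilon).$$
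The setting of Statkevich et al. is the special case $\mu=\mathbb E\mu_\xi$, $\nu_\xi=(\mu_\xi)_-$, $\nu=\mathbb E\nu_\xi$. There $\bar\mu>0$ implies $\mu\ge\bar\mu$ and $\rho<4/3$.

**Definition 1 (Gradient-free oracle).** Let $\xi_1,\xi_2,\dots$ be i.i.d. and hidden. A call $(i,z)$ returns the exact value $f(z,\xi_i)$. An algorithm knows $d_x,d_y,L,\bar L,\mu,\nu,\sigma_*,R,\varepsilon$, and may be randomized and adaptive. It *solves the problem with $T$ calls* if it never makes more than $T$ calls and, on every instance, its output satisfies $\|\hat z-z^*\|^2\le\varepsilon$ with probability at least $2/3$. It is *streaming* if the index $i$ never decreases.

A directional derivative costs two values, and the vector $F_\xi(z)$ costs $d+1$. Both algorithms use one directional derivative to decide whether a sample is worth the larger cost. We call this step screening. We state the algorithms with exact derivatives, and Lemma A.4 replaces these by finite differences.

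Random acceptance with inverse-probability weights is familiar from active learning (Beygelzimer et al., 2009). Wan et al. (2026) allocate zero-order queries according to gradient norms.

### 2.2 Screened extragradient algorithm

Below, $c_1$ and $c_2$ are sufficiently small absolute constants.

**Algorithm 1.** Replace $\bar L$ by $\max\{\bar L,L/d\}$ and set $z=0$. For $r^2=R^2,R^2/2,\dots$, while $r^2>\varepsilon$, put
$$H=\rho+\frac{\sigma_*^2}{\mu\bar Lr^2},\qquad\theta=\frac1{8H},\qquad\ell^2=\frac{H\mu r^2}{12\bar L},\qquad\gamma=\frac{c_1\theta}L,$$
and repeat the following steps $\lceil2/(\gamma\mu)\rceil$ times.

1. Take a new sample $\xi$ and write $g=F_\xi(z)$. Draw $e\sim N(0,I)$ and query $\langle g,e\rangle$.
2. Accept the sample with probability $\min\{1,|\langle g,e\rangle|/(L\ell)\}$. If it is rejected, skip steps 3 and 4.
3. Query $g$ and compute $q=\mathbb E_e\min\{1,|\langle g,e\rangle|/(L\ell)\}$. Query $F_\xi(w)$ at $w=z-tg/\|g\|$, where $t=\ell+\|g\|/(12L)$.
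4. With $\omega=\|g\|/\max\{\|g\|,\|F_\xi(w)-g\|\}$, update
$$z\leftarrow z-\frac\gamma q\big(g+\theta\omega(F_\xi(w)-g)\big).$$

The output is the last point $z$.

**Theorem 1.** *Under Assumptions 1–3, a streaming finite-difference version of Algorithm 1 solves the problem with*
$$T=\mathcal O\Big(\rho(\kappa+d\bar\kappa)\Lambda+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big).$$

The proof is in Appendix A.2. The term $g$ uses the monotonicity of the mean. The extragradient correction offsets the second moment of the step, and its small weight $\theta$ limits the effect of non-monotone samples.

### 2.3 Screened exponential weights algorithm

When $\bar\kappa\gg d\rho$, Algorithm 1 accepts more samples than necessary. The next method keeps a log-concave distribution over candidate solutions. With linear and quadratic payoffs alone, exponential weights with a Gaussian prior reduce to gradient descent (van der Hoeven et al., 2018). We add a small penalty on one side of the hyperplane given by each accepted sample. The penalty acts as a soft cutting plane.

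**Algorithm 2.** Put
$$\theta=\frac1{16\rho},\quad \gamma=\frac{c_1\theta}L,\quad b=c_2\theta,\quad \lambda_k=\frac d{R^2}(1+\gamma\mu)^k,\quad \eta_k=\gamma\lambda_k .$$
Let $\pi_0=N(0,I/\lambda_0)$, and let $N$ be the least integer with $\lambda_N/\lambda_0\ge(\kappa R^2/\varepsilon)^2$. For $k=0,\dots,N-1$:

1. Let $z_k$ be the mean of $\pi_k$. Take a new sample $\xi$, and write $g=F_\xi(z_k)$ and $X(v)=\langle g,z_k-v\rangle$.
2. Draw $v\sim\pi_k$ and query $X(v)$. Accept the sample with probability $\min\{1,\eta_k|X(v)|/b\}$.
3. If it is rejected, put $P_k=0$. Otherwise query $g$ and $F_\xi(w)$ at $w=z_k-g/(2L)$. Compute $q=\mathbb E_{\pi_k}\min\{1,\eta_k|X|/b\}$ and put
$$P_k(v)=\frac{X(v)-\theta X(v)_-}q+\theta\langle F_\xi(w),w-v\rangle .$$
4. Set $\pi_{k+1}\propto\pi_ke^{\eta_k\Phi_k}$, where $\Phi_k(v)=P_k(v)-\frac\mu2\|v-z_k\|^2$.

The output is $\hat z=\sum_k\eta_kz_k/\sum_k\eta_k$.

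**Theorem 2.** *Under Assumptions 1–3 with $\sigma_*=0$, a streaming finite-difference version of Algorithm 2 solves the problem with*
$$T=\mathcal O\big((\rho\kappa+d^2\rho^2)(\Lambda+\ln\kappa)\big).$$

The proof is in Appendix A.2. The theorem counts oracle calls only. The algorithm also has to integrate against log-concave densities.

## 3 Lower bound for SPP

### 3.1 Main result

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $C\mu\le\nu\le\bar L\le L$ and $d\ge C\ln(\kappa\Lambda)$. Every algorithm that solves the problem under Assumptions 1–3 with $T$ calls satisfies*
$$T\ge c\left(\rho\kappa+d\rho\min\Big\{\bar\kappa,\frac{d\rho}{\ln\Lambda}\Big\}\Lambda+\frac{d\sigma_*^2}{\mu^2\varepsilon}\right).$$
*For streaming algorithms, $\rho\kappa$ can be replaced by $\rho\kappa\Lambda$. Both statements remain true if $f$ is required to be $\mu$-strongly convex-concave and $3\mu$-smooth.*

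*Idea of the proof (details in Appendix A.3).* Outside a small ball, a sample depends on the solution $u$ only through the noisy vector $a=u+sZ$. It does so through a saturating function of $\langle a,x\rangle$. Saturation keeps the average of $\nu_\xi$ of order $\rho\mu$, although the gradient noise $s\mu$ can be much larger. Inside the ball the noise is switched off, which gives interpolation.

A function value reveals one linear measurement of $a$, so finding the ball takes $\Omega(s^2d)$ calls. The assumptions permit $s^2$ of order $\rho\min\{\bar\kappa,d\rho/\ln\Lambda\}$. Nesting the construction gives the factor $\Lambda$.

Dorn et al. (2026) use nested perturbations for their $d\ln(1/\varepsilon)$ bound. Rarely informative samples, which we use for the term $\rho\kappa$, are a standard device (Woodworth and Srebro, 2021).

Combining the three theorems gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $T^*$ be the least number of calls with which the problem can be solved.*

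1. *If $\sigma_*=0$, then $T^*=\widetilde\Theta(\rho\kappa+d\rho\min\{\bar\kappa,d\rho\})$.*
2. *If $d\ge\max\{L/\bar L,\ (\bar\kappa/\rho)\ln\Lambda\}$, then for every $\sigma_*$,*
$$T^*=\Theta\Big(\frac{d\bar L\nu}{\mu^2}\ln\frac{R^2}\varepsilon+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big).$$

In the second regime, the quantity that should replace $\bar\mu$ in the linear rate is therefore $\mu^2/(\mu+\nu)$. It is always positive, and it cannot be improved by more than a constant factor.

### 3.2 Comparison of Uniform and Importance Sampling

Let $\sigma_*=0$ and keep the hypotheses of Theorem 3. Sampling proportionally to $L_\xi$ and rescaling produces an instance with $L=\bar L$ and the same $\mu$ and $\nu$. So Importance Sampling removes the term $\rho\kappa$.

It does not reduce the other term. The hard instance for that term admits the constants $L_\xi\equiv\bar L$, and for these the two schemes coincide. Hence Importance Sampling improves the worst-case number of function values by at most logarithmic factors whenever
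$$L\le d\min\{\bar L,\ d(\mu+\nu)\}.$$

## 4 Conclusion

For $\sigma_*=0$, $\nu\ge C\mu$ and $d\ge C\ln(\kappa\Lambda)$, we determined the gradient-free complexity up to logarithms. In high dimension we determined it up to a constant, for every $\sigma_*$.

The upper bounds also hold for $\nu<C\mu$, which includes the case $\bar\mu>0$, but we prove no lower bound there. The case of positive $\sigma_*$ with $d\rho\ll\bar\kappa$ remains open. Our hard instances are expectations, so finite sums with few terms may be easier. The lower bound applies also to an oracle with adversarial noise, but we do not estimate how much such noise the two algorithms tolerate.

## A Appendix

### A.1 Auxiliary Results

**Lemma A.1 (Brascamp and Lieb, 1976; Borell, 1974).** *Let $\pi\propto e^{-V}$, where $V$ is $\lambda$-strongly convex. Let $X$ be an affine function with gradient $g\ne0$ and $\mathbb E_\pi X=0$, and put $W=\mathbb E_\pi|X|$. Then*
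$$W^2\le\mathbb E_\pi X^2\le\frac{\|g\|^2}\lambda,\qquad\ln\mathbb E_\pi e^X\le\frac{\|g\|^2}{2\lambda},\qquad\mathbb E_\pi e^{c|X|/W}\le2 .$$

The last bound and the Paley–Zygmund inequality give $\pi(|X|\ge W/2)\ge c$. So there is an absolute $c_0>0$ such that for all $t>0$,
$$c_0\min\{1,tW\}\le\mathbb E_\pi\min\{1,t|X|\}\le tW.\tag{1}$$

The next lemma is a standard adaptive measurement argument; compare Arias-Castro et al. (2013), Duchi et al. (2015) and Zhang et al. (2026).

**Lemma A.2.** *Let $d\ge200$, let $u,Z^{(1)},Z^{(2)},\dots$ be independent $N(0,I/d)$ vectors, and put $a^{(i)}=u+sZ^{(i)}$. An adaptive procedure observes at most $s^2d/100$ numbers $\langle a^{(i)},e\rangle$ and then lists at most $e^{d/20}$ points. The probability that some listed point lies in $B(u,1/2)$ is at most $1/25$.*

*Proof.* Fix the random seed. By Gram–Schmidt, we may assume that the directions used for each $i$ are orthonormal. Given $u$ and the past, the next observation then has law $N(\langle u,e\rangle,s^2/d)$. The posterior of $u$ is therefore Gaussian with covariance at most $I/d$. Each observation carries at most $\frac12\ln(1+s^{-2})\le1/(2s^2)$ nats about $u$, so the total mutual information is at most $d/200$.

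Anderson's inequality and the Chernoff bound give $\mathbb P(\|u-w\|\le1/2)\le(e^{3/4}/4)^{d/2}\le e^{-0.3d}$ for every fixed $w$. If $u$ were independent of the list, the event would thus have probability at most $e^{-d/4}$. By data processing for relative entropy, its true probability is at most $(d/200+\ln2)/(d/4)\le1/25$. ∎

### A.2 Algorithms with screening: missing proofs

Let $N$ denote the total number of iterations and $M$ the number of accepted samples.

**Lemma A.3.** *With exact derivatives, both algorithms satisfy $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$. Moreover, $N+d\,\mathbb EM$ obeys the bound of Theorem 1 for Algorithm 1 and that of Theorem 2 for Algorithm 2. For Algorithm 2 we assume $\sigma_*=0$.*

*Proof for Algorithm 1.* Consider one iteration and condition on $z$. Put
$$\delta=\|z-z^*\|,\quad g_*=F_\xi(z^*),\quad g'=(1-\omega)g+\omega F_\xi(w),\quad\Gamma=\ell\|g\|+\|g\|^2/L,$$
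with $g'=0$ if $g=0$. For $g\ne0$, Assumption 2 at $z$ and at $w$ gives
$$(1-\omega)\langle g,z-z^*\rangle+\omega\langle F_\xi(w),w-z^*\rangle\ge\langle g_*,z-z^*\rangle-t\|g_*\|-\nu_\xi(\delta+t)^2 .$$
We also have
$$\omega\langle F_\xi(w),z-w\rangle\ge\omega t\big(\|g\|-\|F_\xi(w)-g\|\big)\ge t\|g\|-L_\xi t^2,$$
because the bracket is negative whenever $\omega<1$. Add these inequalities and use
$$\nu_\xi(\delta+t)^2\le2\nu_\xi\delta^2+2L_\xi t^2,\qquad 3L_\xi t^2\le6L_\xi\ell^2+\frac{\|g\|^2}{24L},$$
$$t\|g_*\|\le\ell\|g_*\|+\frac{\|g\|^2}{48L}+\frac{\|g_*\|^2}{12L}.$$
The result is
$$\langle g'-g_*,z-z^*\rangle\ge\frac\Gamma{48}-2\nu_\xi\delta^2-6L_\xi\ell^2-\ell\|g_*\|-\frac{\|g_*\|^2}{12L}.$$
By Assumption 2, this also holds when $g=0$. Since $\mathbb Eg_*=0$ and $\ell\sigma_*\le\bar L\ell^2+\sigma_*^2/(4\bar L)$, we obtain
$$\mathbb E\langle g',z-z^*\rangle\ge\frac{\mathbb E\Gamma}{48}-2\nu\delta^2-7\bar L\ell^2-\frac{\sigma_*^2}{3\bar L}.\tag{2}$$

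Given $\xi$, the step has mean $-\gamma((1-\theta)g+\theta g')$ and second moment at most $4\gamma^2\|g\|^2/q$ (zero if $g=0$). By (1), the second moment is at most $C\gamma^2L\Gamma\le\gamma\theta\Gamma/48$. The parameters satisfy
$$2\theta\mu+4\theta\nu\le\mu,\qquad 2\theta\Big(7\bar L\ell^2+\frac{\sigma_*^2}{3\bar L}\Big)\le\frac{\mu r^2}4 .$$
Together with (2) and $\mathbb E\langle g,z-z^*\rangle\ge\mu\delta^2$, this shows that the next point $z^+$ satisfies
$$\mathbb E\|z^+-z^*\|^2\le(1-\gamma\mu)\delta^2+\frac{\gamma\mu r^2}4-\frac{\gamma\theta}{48}\mathbb E\Gamma.\tag{3}$$

An epoch that starts with $\mathbb E\delta^2\le r^2$ therefore ends with $\mathbb E\delta^2\le(e^{-2}+1/4)r^2\le r^2/2$. This proves the accuracy claim.

Summing (3) over an epoch gives $\sum\mathbb E\Gamma\le96r^2/(\gamma\theta)$. By (1), $q\le\Gamma/(L\ell^2)$. So the epoch accepts $\mathcal O(r^2/(\theta\ell)^2)=\mathcal O(H\bar L/\mu)$ samples in expectation. It has $\mathcal O(H\kappa)$ iterations, and $L\le d\bar L$ after the initial replacement. Its expected cost is thus
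$$\mathcal O\Big(\frac{dH\bar L}\mu\Big)=\mathcal O\Big(\frac{d\rho\bar L}\mu+\frac{d\sigma_*^2}{\mu^2r^2}\Big).$$
Summing over the epochs and undoing the replacement of $\bar L$ gives the bound.

*Proof for Algorithm 2.* Each $P_k$ is concave and $\lambda_{k+1}=\lambda_k+\mu\eta_k$. So Lemma A.1 applies to $\pi_k$ with $\lambda=\lambda_k$.

*Step 1: every accepted sample lowers the total weight.* We claim that on acceptance
$$\ln\mathbb E_{\pi_k}e^{\eta_k P_k}\le-b^2/2.\tag{4}$$
Drop the index $k$. Put $\alpha=\eta/q$, $W=\mathbb E_\pi|X|$, and
$$Y=2\alpha(X-\theta X_-),\qquad Y'(v)=2\eta\theta\langle F_\xi(w),w-v\rangle .$$
By Cauchy–Schwarz, it suffices to prove $\ln\mathbb E_\pi e^Y+\ln\mathbb E_\pi e^{Y'}\le-b^2$. Since $\|F_\xi(w)-g\|\le\|g\|/2$, Lemma A.1 gives
$$\ln\mathbb E_\pi e^{Y'}\le-\frac{\eta\theta\|g\|^2}{2L}+\frac92\eta\gamma\theta^2\|g\|^2\le-\frac{\eta\theta\|g\|^2}{4L}.\tag{5}$$

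Suppose first that $\eta W\le b$. Then (1) gives $b\le\alpha W\le b/c_0$. We have $\mathbb E_\pi Y=-\theta\alpha W$ and $|Y|\le4\alpha|X|$. Use $e^Y\le1+Y+Y^2e^{|Y|}$ and the last bound of Lemma A.1. For small $c_2$ this yields
$$\ln\mathbb E_\pi e^Y\le-\theta\alpha W+C(\alpha W)^2\le-\theta b/2\le-b^2 .$$

Suppose instead that $\eta W>b$. Then $q\ge c_0$, and $Y\le2\alpha X$ gives
$$\ln\mathbb E_\pi e^Y\le\frac{2\eta\gamma\|g\|^2}{c_0^2}\le\frac{\eta\theta\|g\|^2}{8L}.$$
Adding (5), the sum is at most $-\eta\theta\|g\|^2/(8L)\le-\eta\gamma\|g\|^2\le-\eta^2W^2\le-b^2$. This proves (4).

*Step 2: the weight near $z^*$ grows.* Let $Q=N(z^*,s^2I)$ with $s^2=1/(\kappa^2\lambda_N)$, and let $\delta_k=\|z_k-z^*\|$. Since $F_\xi(z^*)=0$, we have $\|g\|\le L\delta_k$ and $\|w-z^*\|\le\frac32\delta_k$. Hence
$$\mathbb E_QX=\langle g,z_k-z^*\rangle,\qquad\mathbb E_QX_-\le\nu_\xi\delta_k^2+sL\delta_k,\qquad\mathbb E_Q\langle F_\xi(w),w-v\rangle\ge-\tfrac94\nu_\xi\delta_k^2 .$$
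Given $\xi$, the sample is accepted with probability $q$. Therefore
$$\mathbb E[\mathbb E_Q\Phi_k\mid\text{past}]\ge\Big(\frac\mu2-\frac{13}4\theta\nu\Big)\delta_k^2-\theta sL\delta_k-\frac{\mu ds^2}2\ge\frac\mu8\delta_k^2-\mu d\kappa^2s^2.\tag{6}$$

*Step 3: comparison.* Put $G=\lambda_N/\lambda_0$, so that $\mathrm{KL}(Q\|\pi_0)\le\frac d2(1+\ln(\kappa^2G))$. Let $M_n$ count the acceptances in the first $n$ iterations. The Gibbs variational inequality and (4) give, on every trajectory and for every $n\le N$,
$$\sum_{k<n}\eta_k\mathbb E_Q\Phi_k-\mathrm{KL}(Q\|\pi_0)\le\ln\mathbb E_{\pi_0}e^{\sum_{k<n}\eta_k\Phi_k}=\sum_{k<n}\ln\mathbb E_{\pi_k}e^{\eta_k\Phi_k}\le-\frac{b^2}2M_n .$$
Take for $n$ the smaller of $N$ and the first $k$ with $\delta_k>B$, so that all terms are integrable. Take expectations, apply (6), and let $B\to\infty$. Since $\sum_{k<N}\mu\eta_k=\lambda_N-\lambda_0$, we get
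$$\frac18\sum_{k<N}\mu\eta_k\mathbb E\delta_k^2+\frac{b^2}2\mathbb EM\le\frac d2\big(3+\ln(\kappa^2G)\big).$$
By convexity, $\mathbb E\|\hat z-z^*\|^2\le4R^2(3+\ln(\kappa^2G))/(G-1)\le\varepsilon$. Also $\mathbb EM=\mathcal O(d\rho^2(\Lambda+\ln\kappa))$ and $N=\mathcal O(\rho\kappa(\Lambda+\ln\kappa))$. ∎

We now replace each query $\langle F_\xi(z),e\rangle$ by
$$\frac{f(z+\tau\tilde e,\xi)-f(z,\xi)}\tau=\int_0^1\langle F_\xi(z+t\tau\tilde e),e\rangle\,dt,\qquad\tilde e=(e_x,-e_y),\tag{7}$$
and each vector $F_\xi(z)$ by $d$ such quotients. A sample whose estimated $g$ is zero is treated as rejected.

**Lemma A.4 (Finite differences).** *There is $\tau>0$, depending only on the known parameters, with the following property. For either algorithm, the exact run and the finite-difference run can be coupled so that, with probability at least $9/10$, they accept the same samples and their outputs differ by at most $\sqrt\varepsilon/2$.*

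*Proof.* The number $N$ is fixed in advance. With probability at least $19/20$, all $N$ samples satisfy $\|F_\xi(0)\|\le LR+\sigma_*\sqrt{20N}$. The set $\mathcal K$ of $N$-tuples of $L$-Lipschitz maps with this bound is compact under locally uniform convergence. The right side of (7) defines a run for every $\mathbf F\in\mathcal K$ and $\tau\ge0$, and $\tau=0$ gives the exact run.

Use the same seeds in all runs. Implement acceptance by comparison with a uniform variable. Sample from $\pi_k$ by successive conditional quantiles.

Fix $\mathbf F$. For almost every seed, the exact run has no tie in an acceptance test and accepts only samples with $g\ne0$. At such a run, every other operation is continuous in its inputs. For integrals and conditional quantiles of $\pi_k$, this follows by dominated convergence, since its density is positive, continuous in its parameters, and has Gaussian tails. So the decisions and the output are almost surely continuous at $(\mathbf F,0)$.

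Suppose the two runs failed to agree in the stated sense with probability above $1/20$ along a sequence $(\mathbf F_n,\tau_n)$ with $\tau_n\to0$. Pass to a subsequence with $\mathbf F_n\to\mathbf F$. The runs at $(\mathbf F_n,\tau_n)$ and at $(\mathbf F_n,0)$ both converge almost surely to the run at $(\mathbf F,0)$, which is a contradiction. ∎

*Proof of Theorems 1 and 2.* Run the finite-difference algorithm with target accuracy $\varepsilon/40$. Stop it if $M$ exceeds ten times the bound on $\mathbb EM$ from Lemma A.3. Two applications of Markov's inequality and Lemma A.4 bound the failure probability by $3/10$. The number of calls is at most $2N+2(d+1)M$. ∎

### A.3 Main result: missing proofs

By symmetry, assume $d_x\ge d_y$. We use instances of the form $f_\xi(x)-\frac\mu2\|y\|^2$ and from now on write $d$ for $d_x$. This changes only the absolute constants.

**Construction.** Let $\mathcal N$ be the law $N(0,I/d)$ conditioned on the ball $B(0,2)$. It is symmetric and has covariance at most $I/d$. The conditioning removes probability at most $e^{-d/2}$.

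Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1)$ and 0 outside $B(0,2)$, with $\|\nabla\chi\|,\|\nabla^2\chi\|\le C$. Let $\psi(t)=\int_0^te^{-v^2/2}dv$. This function is odd and satisfies
$$\psi'(0)=1,\qquad|\psi|\le2,\qquad|\psi'|,\ |\psi''|,\ |\psi'''|,\ |t\psi'(t)|\le1 .$$

The parameters are $A,K\ge1$, $p\in(0,1]$, an integer $1\le J\le\Lambda/2$, and an absolute constant $D\ge4$. Put $s=AK$. An instance is indexed by $u_0,\dots,u_{J-1}\in B(0,2)$. Define
$$r_j=\tfrac R3(8D)^{-j},\qquad x_0=0,\qquad x_{j+1}=x_j+r_ju_j,\qquad S_j=B(x_j,2Dr_j).$$

A sample is $\xi=(\beta,Z_0,\dots,Z_{J-1})$, where $\beta\sim\mathrm{Bernoulli}(p)$ and $Z_j\sim\mathcal N$ are independent. With $a_j=u_j+sZ_j$, put
$$n_j(w)=\frac{\beta A}p\,\psi\Big(\frac{\langle a_j,w\rangle}A\Big)-\langle u_j,w\rangle,$$
$$h_j(w)=\chi(w/D)\Big[\langle u_j,w\rangle+\big(1-\chi(4(w-u_j))\big)n_j(w)\Big],$$
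$$f_\xi(x)=\mu\|x\|^2-2\mu\sum_{j<J}r_j^2\,h_j\Big(\frac{x-x_j}{r_j}\Big).$$

The $j$th summand vanishes outside $S_j$. On $S_{j+1}=B(x_{j+1},r_j/4)\subset S_j$ it equals $r_j\langle u_j,x-x_j\rangle$. Hence, with $w=(x-x_j)/r_j$,
$$\nabla f_\xi(x)=2\mu r_j\big(w-\nabla h_j(w)\big)\qquad\text{on }S_j\setminus S_{j+1}.\tag{8}$$
Outside $S_0$ the gradient is $2\mu x$, and on $S_J$ it is $2\mu(x-x_J)$. So $x^*=x_J$ is stationary for every sample. The point $w_j^*=(x^*-x_j)/r_j$ satisfies $\|w_j^*-u_j\|\le2/(8D-1)\le1/8$. In particular $\|x^*\|\le R$.

The function $h_j$ depends on $u_j$ only through $a_j$ away from a small ball:
$$h_j(w)=\chi(w/D)\,\frac{\beta A}p\,\psi\Big(\frac{\langle a_j,w\rangle}A\Big)\qquad\text{if }\|w-u_j\|\ge\tfrac12.\tag{9}$$

**Lemma A.5 (Admissibility).** *There are absolute constants $D$, $\epsilon_0\in(0,1)$ and $C_1\ge1$ with the following property. Suppose $4/A^2\le\epsilon_0/2$ and $K^2\ln\Lambda\le\epsilon_0d/2$. Then $\mu I\preceq\nabla^2\mathbb Ef_\xi\preceq3\mu I$, and one can take*
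$$L_\xi\le C_1\mu AK^2/p,\qquad\mathbb EL_\xi\le C_1\mu AK^2,\qquad\mathbb E\nu_\xi\le C_1\mu A .$$

*Proof.* Outside $S_0$ and on $S_J$, the Hessian is $2\mu I$ and $\langle\nabla f_\xi(x),x-x^*\rangle\ge0$. It remains to treat the regions in (8). Fix $j$ and drop it from the notation.

*The mean.* By symmetry, $\mathbb E\psi(K\langle Z,w\rangle)=0$. With $b_t=tu/A+KZ$, it follows that
$$\mathbb En(w)=-\langle u,w\rangle\phi(w),\qquad\phi(w)=\int_0^1\mathbb E\big[1-\psi'(\langle b_t,w\rangle)\big]dt .$$
Here $\phi(0)=0$, $\nabla\phi(0)=0$, and
$$\|\nabla^2\phi\|\le\sup_t\|\mathbb Eb_tb_t^\top\|\le4/A^2+K^2/d\le\epsilon_0 .$$
So $\mathbb En$ and its first two derivatives are at most $C_D\epsilon_0$ on $B(0,2D)$, where $C_D$ depends only on $D$. The Hessian of $\chi(w/D)\langle u,w\rangle$ has norm at most $C/D$. Choosing first $D$ large and then $\epsilon_0$ small gives $\|\nabla^2\mathbb Eh\|\le1/2$. This proves the first claim.

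*Smoothness.* Put $b=a/A=u/A+KZ$, so that $\|b\|\le4K$. The product rule gives $\|\nabla^2h\|\le C(1+\beta AK^2/p)$. By (8), we can take $L_\xi=C\mu(1+\beta AK^2/p)$.

*Non-monotonicity.* In the region considered, $1/8\le\|w-w^*\|\le2D+3$. All terms of $w-\nabla h(w)$ but one have norm at most $C(1+\beta A/p)$. The exception is $-\frac{\beta A}p\psi'(\langle b,w\rangle)b$, multiplied by cutoffs with values in $[0,1]$. For this term we use
$$\big|\psi'(\langle b,w\rangle)\langle b,w-w^*\rangle\big|\le1+|\langle b,w^*\rangle|\le7+K|\langle Z,w^*\rangle| .$$
We can therefore take
$$\nu_\xi=C\mu\Big(1+\frac{\beta A}p\big(1+K\max_j|\langle Z_j,w_j^*\rangle|\big)\Big).$$
The density of $\mathcal N$ is at most twice the Gaussian density. So the maximum has mean at most $C\sqrt{\ln(2J)/d}\le C/K$, which proves the last claim. ∎

**Progress through the levels.** Draw the $u_j$ independently from $\mathcal N$. Since the samples are i.i.d., we may assume that the algorithm opens them in the order $1,2,\dots$. Treat its output as call number $T+1$. Let $t_j$ be the first call in $S_j$, with $t_j=\infty$ if there is none.

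Let $\mathcal G_j$ be the $\sigma$-algebra generated by the seed, by $u_0,\dots,u_{j-1}$, and by the variables $\beta,Z_0,\dots,Z_{j-1}$ of all samples. It determines all values outside $S_j$. Hence it determines $t_j$ and the point queried at that call.

Fix an integer $n\ge0$ with $n+1\le e^{d/20}$. Call level $j$ *fast* if $t_j<\infty$ and $t_{j+1}\le t_j+n$.

**Lemma A.6.** *Condition on $\mathcal G_j$, with $t_j<\infty$. Suppose that one of the following holds:*

1. *$n\le s^2d/100$;*
2. *the calls $t_j,\dots,t_j+n-1$ can involve at most $s^2/100$ samples with $\beta=1$.*

*Then level $j$ is fast with conditional probability at most $1/20$.*

*Proof.* Simulate these $n$ calls using formula (9) for $h_j$ everywhere, with all later levels deleted. The simulated and the true run query the same points up to and including the first one with $\|w-u_j\|\le1/2$. So if level $j$ is fast, one of the at most $n+1$ simulated points $w$ lies in $B(u_j,1/2)$.

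Given $\mathcal G_j$, a simulated answer is determined by one linear measurement of that sample's vector $a_j$. No measurement is needed if $\beta=0$, and $d$ measurements determine $a_j$. In both cases of the lemma, at most $s^2d/100$ measurements suffice.

The simulation involves $u_j$ and at most $n$ of the vectors $Z_j$, all independent of $\mathcal G_j$. Replacing them by unconditioned Gaussians changes the probability by at most $(n+1)e^{-d/2}\le1/100$. Lemma A.2 now gives the claim. ∎

*Proof of Theorem 3.* Put $A=\nu/(C_1\mu)$. Then $A\asymp\rho$, and $A$ exceeds any required constant when $C$ in the theorem is large. Unless stated otherwise, let $J$ be the largest integer with $2Dr_J\ge\sqrt\varepsilon$. Since $2Dr_1=R/12$, we have $1\le J\le\Lambda/2$ and $J\asymp\Lambda$. A successful output lies in $S_J$, so on success $t_0\le\dots\le t_J\le T+1$.

Suppose that each level is fast with probability at most $1/10$. By Markov's inequality, fewer than $J/2$ levels are fast with probability at least $4/5$. This event intersects the success event, so
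$$T\ge(n+1)J/2.\tag{10}$$
Both choices of $n$ below satisfy $n+1\le d\kappa^2\le e^{d/20}$, by the assumption on $d$.

*The second term.* Take
$$p=1,\qquad K^2=\min\Big\{\frac{\bar L}\nu,\frac{\epsilon_0d}{2\ln\Lambda}\Big\}\ge1,\qquad n=\Big\lfloor\frac{s^2d}{100}\Big\rfloor .$$
By Lemma A.5, the instance is admissible with $L_\xi\equiv\bar L$. Case 1 of Lemma A.6 and (10) give
$$T\ge cdA^2K^2\Lambda\ge cd\rho\min\{\bar\kappa,\ d\rho/\ln\Lambda\}\,\Lambda .$$

*The first term.* Take $K=1$, $p=\nu/L$ and $n=\lfloor A^2/(4000p)\rfloor$, so that $n+1\ge c\rho\kappa$. Lemma A.5 gives $L_\xi\le L$, $\mathbb EL_\xi\le\nu\le\bar L$ and $\mathbb E\nu_\xi\le\nu$.

Consider a streaming algorithm. The $n$ calls starting at $t_j$ involve at most one previously opened sample and the next $n$ unopened ones. The latter are independent of the history. By Markov's inequality, with probability at least $19/20$, at most $20pn$ of them have $\beta=1$. This event belongs to $\mathcal G_j$, and $1+20pn\le A^2/100$. By case 2 of Lemma A.6, each level is fast with probability at most $1/10$. Thus (10) gives $T\ge c\rho\kappa\Lambda$.

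For an arbitrary algorithm, take $J=1$ and suppose $T\le n$. Only the first $n$ samples are then opened, and the same count shows that level 0 is fast with probability at most $1/10$. But success implies that it is fast, which is a contradiction. Hence $T\ge n+1\ge c\rho\kappa$.

*The third term.* Let $\sigma_*>0$, $r=2\sqrt\varepsilon$ and $s=\sigma_*/(\mu r)$. Draw $u\sim\mathcal N$ and take
$$f_\xi(x)=\frac\mu2\|x\|^2-\mu r\langle u+sZ,x\rangle,\qquad Z\sim N(0,I/d).$$
This instance is admissible, and $x^*=ru$. Each value is one linear measurement of $u+sZ$, and success implies $\hat x/r\in B(u,1/2)$. If $T\le s^2d/100$, Lemma A.2 bounds the success probability by $1/25+e^{-d/2}<2/3$. Hence $T\ge d\sigma_*^2/(400\mu^2\varepsilon)$.

The largest of the three bounds is at least one third of their sum, which proves the theorem. ∎
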